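# The Greedy Ratio for Matrix Interdiction Is Optimal up to Constants if Max-Cut Needs Exponential Randomized Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix interdiction asks for $k$ columns of an $m\times n$ matrix whose deletion makes the sum of the row maxima as small as possible. Kasiviswanathan and Pan gave a greedy algorithm whose ratio on nonnegative matrices is $n-k$. We prove that no polynomial time algorithm has ratio $o(n-k)$, unless Max-Cut, Max-$d$-SAT and Subset Sum all have randomized $2^{\delta N}$ time algorithms for every $\delta>0$. The same conclusion holds if detecting a planted clique needs time $N^{\Omega(\log N)}$. The bound applies to 0/1 matrices, and hence to Minimum $k$-Union, even when the running time may depend arbitrarily on $n-k$. Under either assumption, no algorithm with a fixed polynomial running time can tell an optimum of $O(m/(n-k))$ from an optimum of at least $(1-\varepsilon)m$.

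## 1 Introduction

In this paper, we determine, conditionally, how well matrix interdiction can be approximated in terms of the number $s=n-k$ of columns that remain. Kasiviswanathan and Pan [10] abstracted the problem from models for placing detectors at border crossings [14]. Columns are crossings, rows are smuggling scenarios, and the objective is the probability of evasion. They gave an NP-hardness result for additive error $n^\gamma$ and a greedy algorithm with ratio $s$. We show that the greedy ratio has the best possible order, provided that one of Max-Cut, Max-$d$-SAT and Subset Sum needs exponential randomized time. In the border model, it is then hard to tell whether the evasion probability can be brought down to $O(1/s)$ or is at least $0.99$ for every placement of the detectors.

For 0/1 matrices the problem is *Minimum $s$-Union*: choose $s$ of $n$ sets with the smallest union [4]. Chlamtáč, Dinitz and Makarychev [5] gave an $O(n^{1/4+\varepsilon})$-approximation. Their evidence for its tightness is a conjecture on planted dense subhypergraphs, which yields gaps $s^c$ with $c<1$. For the related Densest $k$-Subgraph problem, Chalermsook et al. [3] excluded ratio $k^{o(1)}$ under Gap-ETH. The closest result to ours is due to Manurangsi, Rubinstein and Schramm [13]. Under their Strongish Planted Clique Hypothesis, they exclude ratio $o(\sqrt s)$ for sets of size two, where that bound is tight. Xu [18] records the remaining gap between $\sqrt s$ and $s$ for a generalization of Minimum $s$-Union. As far as we know, no linear lower bound was known under any hypothesis.

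Such bounds have often been based on the Exponential Time Hypothesis. Subexponential algorithms for 3-SAT were announced in October 2026 ([6, 15], as reported in [11]), so we use neither ETH nor Gap-ETH. Our main assumption concerns the worst case of one dense polynomial equation over the integers. We also derive the theorem from the hardness of planted clique. We know of no refutation of either assumption.

The proof represents columns by codewords and counts the distinct symbols that a set of codewords uses. Its main step discards codewords by randomly forbidding short patterns of symbols. This turns a slight inconsistency among boundedly many codewords into a gap linear in $s$. Two algebraic constructions prepare this step, with constants that do not depend on $s$.

Several ingredients come from earlier work.

- The note [11] on Clique stores short summaries of a witness at many sites, any boundedly many of which determine it. Its storage scheme suggested the maps $\pi_e$ of Section 4.
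- Guessing the contributions of blocks of variables follows Williams [17]. The treatment of Subset Sum by carries and squares follows [1].
- Product code consistency checks, and their use on vector-valued symbols, come from probabilistically checkable proofs [16, 8].
- Folding and the determinant argument in Lemma 3 come from [9, 7].
- Random choices followed by a union bound over small configurations are used in [2, 12, 13].

The paper is organized as follows. Section 2 states the problem and the hypotheses. Section 3 introduces the codewords, and Section 4 proves that a weak gap problem about them is hard. Section 5 amplifies the gap and proves the main result, Theorem 6. Section 6 gives the matching upper bound.

## 2 Matrix Interdiction

Write $[n]=\{1,\dots,n\}$. For a nonnegative $m\times n$ matrix $M$ and a nonempty set $J\subseteq[n]$, let
$$val(M|_J)=\sum_{i=1}^m\max_{j\in J}M_{i,j}.$$

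**Definition 1** (Matrix Interdiction [10]). *Given $M$ and $k<n$, find a set $J$ of $s=n-k$ columns that minimizes $val(M|_J)$. The minimum is denoted by $opt_s(M)$.*

**Definition 2** (Gap Problem). *The problem $\mathrm{Gap}(s,C,\varepsilon)$ is to distinguish 0/1 matrices with $opt_s(M)\le Cm/s$ from those with $opt_s(M)\ge(1-\varepsilon)m$.*

All algorithms may be randomized, with error probability at most $1/3$. We lower the error of subroutines by repetition. A subroutine that is called outside its promise is stopped at its time bound.

**Hardness Assumptions.** Either of the following suffices.

**Hypothesis A.** *There are $d\ge2$ and $\delta>0$ for which no $O(2^{\delta N})$ time algorithm solves this problem: given $\Psi\in\mathbb Z[w_1,\dots,w_N]$ of degree at most $d$, with coefficients of absolute value at most $2^{\sqrt N}$, decide whether $\Psi$ has a zero in $\{0,1\}^N$.*

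**Hypothesis B.** *There are $\gamma\in(0,1/2)$ and $\delta>0$ for which no $O(N^{\delta\ln N})$ time algorithm distinguishes the random graph $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^\gamma\rceil$ random vertices.*

Hypothesis B is the hypothesis of [13], with the exponent $o(\log N)$ replaced by a small multiple of $\ln N$. Hypothesis A follows from the hardness of any one of several classical problems.

**Lemma 1.** *If Hypothesis A fails, then for every $\delta>0$ there are $O(2^{\delta N})$ time algorithms for Max-Cut on $N$ vertices, for Max-$d$-SAT on $N$ variables with $d$ fixed, and for Subset Sum on $N$ numbers of $N^{O(1)}$ bits.*

*Proof.* The size of a cut and the number of satisfied clauses are polynomials of bounded degree with polynomially bounded coefficients. It suffices to try each target value.

For Subset Sum, reduce the equation modulo a random prime of $3N$ bits. With high probability this creates no new solution. After guessing the multiple of the prime, we have an equation in nonnegative numbers of $O(N)$ bits. Write them in base $2^{\lfloor N^{1/3}\rfloor}$ and guess the $O(N^{2/3})$ carries, each of which is at most $N$. Each digit now gives a linear equation. The sum of the squares of these equations is a quadratic with coefficients $2^{O(N^{1/3})}$. There are $2^{o(N)}$ guesses in all. □

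From now on $s$ is a constant, and $O(\cdot)$ may depend on it. The point of the construction is that certain other constants, identified below, do not depend on $s$.

## 3 Families of Words

In this section, we define the codewords that will become columns and study how many symbols they can share.

Fix a prime $p\ge5$ and an integer $s\ge2$. The elements of $[s]$ are called *sites*. Let $F$ be the field with $D=p^s$ elements, and let $\lambda_1,\dots,\lambda_s$ be a basis of $F$ over $\mathbb F_p$. For each site $e$, let
$$x_e(y)=\sum_{i=0}^{s-1}(\lambda_ey)^{p^i}$$
be the trace of $\lambda_ey$. This polynomial has degree $D/p$. The map $y\mapsto\mathbf x(y)=(x_1(y),\dots,x_s(y))$ is an $\mathbb F_p$-linear bijection from $F$ to $\mathbb F_p^s$. Put
$$P=F\times\mathbb F_p,\qquad \Gamma_e=\{(y,x_e(y)):y\in F\},\qquad \Omega=\{\omega\in F:\mathbf x(\omega)\in\{0,1\}^s\}.$$

Let $\mathcal R$ be the space of polynomials in $F[y,z]$ of degree less than $D/4$ in $y$ and less than $p/4$ in $z$. For $f\in\mathcal R^\ell$ and $a\in\{0,1\}$, the vector of polynomials
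$$f_{e,a}(y)=f(y,x_e(y)-a)$$
has degree less than $D/4+(p/4)(D/p)=D/2$.

**Definition 3** (Word). *For a site $e$ and $f\in\mathcal R^\ell$, the word $c^{e,f}$ of width $\ell$ has one symbol for each coordinate $y\in F$, namely*
$$c^{e,f}_y=\Big(x_e(y),\ \big(f(y+\omega,x_e(y))\big)_{\omega\in\Omega}\Big).$$

Since $x_e$ is additive,
$$f(y+\omega,x_e(y))=f_{e,x_e(\omega)}(y+\omega).\tag{1}$$
Thus the word and the triple $(e,f_{e,0},f_{e,1})$ determine each other. In particular there are at most $sD^{2D\ell}$ words of width $\ell$. If $f$ ranges over an $\mathbb F_p$-subspace, linear algebra lists the resulting words, each with one $f$ that produces it, in time $\ell^{O(1)}$ per word.

**Encoding a Table.** Any table $T:P\to F^\ell$ can be stored in words. Partition $P$ into 16 product sets with sides at most $\lceil D/4\rceil$ and $\lceil p/4\rceil$, and interpolate $T$ on each. This gives $\widehat T\in\mathcal R^{16\ell}$, which depends linearly on $T$. The value $T(\alpha)$ is a block of $\widehat T(\alpha)$ whose position depends only on $\alpha$. So the symbol $c_y^{e,\widehat T}$ determines $T(y,x_e(y))$.

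Two words with sites $e\ne e'$ *conflict* at $y$ if $x_e(y)=x_{e'}(y)$ but their symbols at $y$ differ.

**Definition 4** (Complete and Sound Families). *A set $\mathcal C$ of words of width $\ell$ is complete if, for some $f$, it contains $c^{e,f}$ for every site $e$. It is $K_0$-sound if, for any $K_0$ of its words with distinct sites, there are more than $D/20$ coordinates at which some two of them conflict.*

For a tuple $\mathbf y\in F^j$, write $c_{\mathbf y}=(c_{y_1},\dots,c_{y_j})$. For a set $J$ of words, let
$$\sigma_j(J)=D^{-j}\sum_{\mathbf y\in F^j}\big|\{c_{\mathbf y}:c\in J\}\big|.$$
This is monotone in $j$ and in $J$. The symbol $c^{e,f}_y$ depends on $e$ only through $x_e(y)$. Hence, for every $f$ and every $\mathbf y\in F^j$,
$$\big|\{c^{e,f}_{\mathbf y}:e\in[s]\}\big|\le p^j.\tag{2}$$
The next three lemmas show that large subsets of a sound family exceed this bound.

**Lemma 2.** *Two distinct words agree at fewer than $D/2$ coordinates.*

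*Proof.* Words with different sites agree at no more than $D/p$ coordinates. If $c^{e,f}\ne c^{e,f'}$, then $f_{e,a}\ne f'_{e,a}$ for some $a$. Apply (1) to an $\omega$ with $x_e(\omega)=a$, and use the degree bound. □

**Lemma 3.** *For every integer $L\ge1$ there is $K_1$, depending only on $p$ and $L$, such that every set $J$ of words with a common site and $\sigma_1(J)\le L$ has at most $K_1$ elements.*

*Proof.* Let $e$ be the site. Fix $a\in\{0,1\}$ and put $\mathcal G=\{f_{e,a}:c^{e,f}\in J\}$. We show that $|\mathcal G|\le(2L)^R$, where $R=2Lp^{2L+1}$. Then $K_1=(2L)^{2R}$ suffices.

Let $\epsilon_i\in F$ be the element for which $\mathbf x(\epsilon_i)$ is the $i$th unit vector. Let $W(y)$ be the polynomial matrix whose row for $g\in\mathcal G$ is the concatenation of the vectors $g(y+\omega)$ over all $\omega\in\Omega$ with $x_e(\omega)=0$. By (1), for $y_0\in F$ this row of $W(y_0)$ can be read from the symbol at $y_0-a\epsilon_e$. So $W(y_0)$ has at most $L$ distinct rows on average over $y_0$, and its average rank is at most $L$.

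Let $\rho$ be the rank of $W$ over the field $F(y)$. A nonzero $\rho\times\rho$ minor has degree at most $\rho D/2$. It vanishes at $y_0$ to order at least $\rho-\operatorname{rank}W(y_0)$. Summing over $y_0$ gives $(\rho-L)D\le\rho D/2$, so $\rho\le2L$.

For $S\subseteq[s]\setminus\{e\}$, let $U_S$ be the $F(y)$-span of the columns of $W$ for which $\mathbf x(\omega)$ is supported in $S$. Start from $S=\emptyset$, and add an index to $S$ as long as some index enlarges $U_S$. This stops with $|S|\le\rho$.

For $i\notin S\cup\{e\}$, the substitution $y\mapsto y+\epsilon_i$ maps $U_S$ into $U_{S\cup\{i\}}=U_S$. Thus $U_S$ is invariant under the shifts from a subgroup of $F$ of index $p^{|S|+1}$. It follows that the columns of the matrix $(g(y+\omega))_{g\in\mathcal G,\,\omega\in F}$ lie in a sum of $p^{|S|+1}$ shifts of $U_S$. This matrix therefore has rank at most $R$. Setting $y=0$ cannot increase the rank, and it turns the rows into the value tables of the members of $\mathcal G$. Hence the $F$-span of $\mathcal G$ has dimension at most $R$.

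By Markov's inequality, there are more than $D/2$ points at which the members of $\mathcal G$ take at most $2L$ different values. By the degree bound, evaluation at all these points is injective on the span of $\mathcal G$. By the dimension bound, at most $R$ of the points suffice for this. So $|\mathcal G|\le(2L)^R$. □

**Lemma 4.** *For every $K_0\ge p$ there are $j$ and $K$, depending only on $p$ and $K_0$, such that every set $J$ of at least $K$ words from a $K_0$-sound family has $\sigma_j(J)>12p^{j+1}$.*

*Proof.* Put $\eta=1/(10K_0^2)$, choose $j$ with $(1-p\eta)^j\le1/(24p)$, and put $L=12p^{j+1}$. Let $K$ be the product of $K_1$ from Lemma 3 and the Ramsey number $\mathrm{Ram}(K_0,2L)$.

Suppose that $\sigma_j(J)\le L$. By Lemma 3, $J$ has at most $K_1$ words at each site. So it contains $\mathrm{Ram}(K_0,2L)$ words with distinct sites. Call two of them close if they conflict at no more than $\eta D$ coordinates. Since $\binom{K_0}{2}\eta\le1/20$, no $K_0$ of them are pairwise close. Hence there are $2L$ of them no two of which are close.

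Any two of these $2L$ words agree on less than a fraction $1/p-\eta$ of the coordinates. Draw $c,c'$ independently from them, and draw $\mathbf y\in F^j$ uniformly. Then
$$\Pr[c_{\mathbf y}=c'_{\mathbf y}]<\frac1{2L}+\Big(\frac1p-\eta\Big)^j\le\frac1L.$$
For each $\mathbf y$, the number of values of $c_{\mathbf y}$ is at least the reciprocal of the collision probability. Jensen's inequality now gives $\sigma_j(J)>L$, a contradiction. □

## 4 Hardness Result

In this section, we show that complete families are hard to tell from sound ones. There is one reduction for each hypothesis.

**Reduction from Polynomial Equations.** Let $d$ be as in Hypothesis A. Fix an integer $q\ge2$ and a prime $p$ with $q^2<p\le2q^2$. Put $K_0=q^{2d}+3p^2$.

Let $V$ be the group of integer polynomials $Z(u_1,\dots,u_s,r)$ of degree less than $p$ in each $u_i$ and less than $q$ in $r$. Listing coefficients identifies $V^s$ with $\mathbb Z^b$, where $b=sqD$. Let $\pi_e$ be the matrix, in monomial bases, of the map that substitutes $u_e$ for $r$ in each of the $s$ components. It is a 0/1 matrix with at most $q$ ones in each row.

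A vector $v\in\mathbb F_p^b$ is likewise a tuple $(Z_1,\dots,Z_s)$ of polynomials over $\mathbb F_p$. Put $Z_v=\sum_i\lambda_iZ_i$. Fix $\xi\in F\setminus\mathbb F_p$, and define a table $T_v:P\to F^2$ by
$$T_v(y,z)=\big(Z_v(\mathbf x(y),z),\ Z_v(\mathbf x(y)+(\xi,\dots,\xi),\,z+\xi)\big).$$
For $\alpha\in P$, let $\theta_\alpha$ be the matrix over $\mathbb F_p$ of the linear map $v\mapsto\widehat{T_v}(\alpha)\in F^{32}\cong\mathbb F_p^{32s}$.

**Lemma 5.** *These matrices have the following properties.*

*(a) If $\theta_\alpha v\ne0$ for some $\alpha\in\Gamma_e$, then this holds for more than half of the points $\alpha\in\Gamma_e$.*

*(b) Modulo $p$, each row of $\pi_e$ is a linear combination of rows of the matrices $\theta_\alpha$ with $\alpha\in\Gamma_e$.*

*(c) For $h\ge1$ and any $q^h$ distinct sites $e$, the matrices $\pi_e^{\otimes h}$ have no common nonzero kernel vector over $\mathbb Q$.*

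*Proof.* Part (a) holds because $\widehat{T_v}(y,x_e(y))$ has degree less than $D/2$.

For (b), suppose that $\theta_\alpha v=0$ for all $\alpha\in\Gamma_e$. Then $Z=Z_v|_{r=u_e}$ vanishes on the grids $\mathbb F_p^s$ and $(\xi+\mathbb F_p)^s$. It has degree less than $p$ in every variable other than $u_e$. So it becomes the zero polynomial whenever $u_e$ is set to one of the $2p$ elements of $\mathbb F_p\cup(\xi+\mathbb F_p)$. Its degree in $u_e$ is less than $2p$, so $Z=0$. This says that $\pi_ev=0$. The inclusion of kernels gives (b).

For (c), a vector in the tensor power is a tuple of polynomials in $h$ disjoint copies $(u^{(i)}_1,\dots,u^{(i)}_s,r_i)$ of the variables. The map $\pi_e^{\otimes h}$ substitutes $u_e^{(i)}$ for $r_i$, for every $i$. Write one of the polynomials as
$$\sum_{\mathbf l\in\{0,\dots,q-1\}^h}Z_{\mathbf l}(u)\,r_1^{l_1}\cdots r_h^{l_h}.$$
If all $q^h$ substitutions annihilate it, then $(Z_{\mathbf l})$ is in the kernel of the square matrix with entries $\prod_i(u_e^{(i)})^{l_i}$, indexed by $e$ and $\mathbf l$. Different rows use disjoint variables, so the terms of its determinant are distinct monomials. The determinant is thus nonzero, and every $Z_{\mathbf l}$ is zero. □

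Now let $\Psi$ be an input with $N$ variables, and put $\nu=\lceil2N/b^2\rceil$. Consider matrices $X=[X^1|\cdots|X^\nu]$ made of $\nu$ blocks of size $b\times b$. Identify $w_1,\dots,w_N$ with distinct entries on or above the diagonals of the blocks, and put
$$\Phi(X)=\Psi(w)^2+\sum_{i=1}^N(w_i^2-w_i)^2.$$
Every rational zero of $\Phi$ gives a Boolean zero of $\Psi$.

Let $X_1,\dots,X_b$ be the rows of $X$. Order the factors of each monomial of $\Phi$, and group the monomials by the rows of their factors. This gives
$$\Phi(X)=\Phi(0)+\sum_{h=1}^{2d}\ \sum_{I=(i_1,\dots,i_h)\in[b]^h}\phi_I(X_{i_1},\dots,X_{i_h}),$$
where each $\phi_I$ is an $h$-linear form with integer coefficients. For a matrix $A$ with $b\nu$ columns, let $\phi_I[A]$ be the array of values of $\phi_I$ on *all* $h$-tuples of rows of $A$. By multilinearity,
$$\phi_I[\pi_eX]=\pi_e^{\otimes h}\phi_I[X].\tag{3}$$

A *guess* $G$ specifies an integer array $G_I$, indexed by $[b]^h$, for every $h\le2d$ and $I\in[b]^h$. We require that $\Phi(0)+\sum_IG_I(I)=0$. We also require each entry to be bounded in absolute value by the sum of the absolute values of the coefficients of $\Phi$. Since $b$ and $d$ are constants, there are $2^{O(\sqrt N)}$ guesses.

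For a $b\times b\nu$ matrix $Y$ over $\mathbb F_p$ with symmetric blocks, let $f^Y\in\mathcal R^{32b\nu}$ list $\widehat{T_v}$ for all columns $v$ of $Y$. Thus $f^Y(\alpha)=\theta_\alpha Y$. By Lemma 5(b), the word $c^{e,f^Y}$ determines $\pi_eY$ modulo $p$. We put this word in the family $\mathcal C_G$ if both of the following hold:

1. $\pi_eY$ is congruent modulo $p$ to a matrix $A$ with entries in $\{0,\dots,q\}$.
2. This integer matrix satisfies $\phi_I[A]=\pi_e^{\otimes h}G_I$ for every $h$ and every $I\in[b]^h$.

For large $N$, the number of candidate words is at most
$$sD^{64Db\nu}=s\,p^{64b^2\nu/q}\le s\,(2q^2)^{192N/q}.\tag{4}$$
The exponential rate does not depend on $s$, and it tends to zero as $q$ grows.

**Lemma 6.** *If $\Psi$ has a Boolean zero, then some $\mathcal C_G$ is complete. Otherwise every $\mathcal C_G$ is $K_0$-sound.*

*Proof.* Extend a Boolean zero to a 0/1 matrix $X$ with symmetric blocks. Take $G_I=\phi_I[X]$ and $Y=X\bmod p$. The entries of $\pi_eX$ lie in $\{0,\dots,q\}$, so (3) shows that $c^{e,f^Y}\in\mathcal C_G$ for every $e$.

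For the second claim, suppose that $\mathcal C_G$ is not $K_0$-sound. Then there is a set $E$ of $K_0$ sites, with one word of $\mathcal C_G$ for each, such that conflicts occur at no more than $D/20$ coordinates. Let $Y_e$ and $A_e$ be matrices belonging to the word with site $e$. We construct a rational zero of $\Phi$.

Fix $e,e'\in E$, possibly equal. Draw $\alpha=(y,x_e(y))\in\Gamma_e$ and $\beta=(y',x_{e'}(y'))\in\Gamma_{e'}$ independently and uniformly. Each other site $e''\in E$ has $\alpha,\beta\in\Gamma_{e''}$ with probability $p^{-2}$, and these events are independent. So such a site exists except with probability $(1-p^{-2})^{K_0-2}\le\exp(-3)<1/20$. With probability at least $0.85$, such a site exists and neither $y$ nor $y'$ has a conflict. In that case
$$\theta_\alpha Y_e=\theta_\alpha Y_{e''}\qquad\text{and}\qquad\theta_\beta Y_{e'}=\theta_\beta Y_{e''}.$$
Since the blocks are symmetric, each block $\tau\in[\nu]$ then satisfies
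$$\theta_\alpha\,(Y_e^\tau-Y_{e'}^\tau)\,\theta_\beta^{T}=0.\tag{5}$$

If (5) failed for one pair in $\Gamma_e\times\Gamma_{e'}$, then Lemma 5(a), applied first in $\alpha$ and then in $\beta$, would make it fail for more than a quarter of the pairs. So it holds for all pairs. By Lemma 5(b), $\pi_e(Y_e^\tau-Y_{e'}^\tau)\pi_{e'}^T=0$ modulo $p$. In other words,
$$A_e^\tau\,\pi_{e'}^T\equiv\pi_e\,(A_{e'}^\tau)^T\pmod p.$$
Both sides have entries between $0$ and $q^2<p$, so they are equal over the integers.

Stack the matrices $\pi_e$ for $e\in E$ into a matrix $\Pi$, and the matrices $A_e^\tau$ into $A^\tau$. We have shown that $A^\tau\Pi^T=\Pi(A^\tau)^T$. By Lemma 5(c) with $h=1$, there is a rational matrix $\Lambda$ such that $\Lambda\Pi$ is the identity. Multiplying on the right by $\Lambda^T$ gives $A^\tau=\Pi X^\tau$, where $X^\tau=(A^\tau)^T\Lambda^T$. Thus a single rational matrix $X$ satisfies $A_e=\pi_eX$ for all $e\in E$.

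By (3) and condition 2, $\pi_e^{\otimes h}(\phi_I[X]-G_I)=0$ for all $e\in E$. As $|E|\ge q^{2d}$, Lemma 5(c) gives $\phi_I[X]=G_I$. Therefore $\Phi(X)=\Phi(0)+\sum_IG_I(I)=0$. □

**Reduction from Planted Clique.** Let $p\ge5$ be any prime, and put $K_0=3p^2$. Given a graph on $N$ vertices, split the vertices into nearly equal parts $V_\alpha$, one for each $\alpha\in P$. Put $\nu=\lceil20\ln N/|P|\rceil$. Encode the $\nu$-element subsets of each part by distinct vectors in $F^{\ell_0}$, where $\ell_0=\lceil\nu\ln N/\ln D\rceil$.

For a table $T:P\to F^{\ell_0}$, put $c^{e,\widehat T}$ in $\mathcal C$ if $T(\alpha)$ encodes a subset of $V_\alpha$ for every $\alpha\in\Gamma_e$, and the union of these subsets is a clique. The number of candidate words is at most
$$sD^{32D\ell_0}\le N^{(640/p)\ln N+O(1)}.\tag{6}$$

**Lemma 7.** *With probability $1-o(1)$, the family $\mathcal C$ is complete for a graph with a planted clique, and $K_0$-sound for $G(N,1/2)$.*

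*Proof.* With probability $1-o(1)$, the planted clique has at least $\nu$ vertices in every part. A table that lists such vertices shows that $\mathcal C$ is complete.

Now suppose that $K_0$ words with distinct sites have conflicts at no more than $D/20$ coordinates. Let $\alpha=(y,z)$ lie in $\Gamma_e$ for one of these sites $e$, with no conflict at $y$. All the words whose set $\Gamma_e$ contains $\alpha$ then name the same subset $S_\alpha\subseteq V_\alpha$. For other points $\alpha$, choose any $\nu$-element subset $S_\alpha$ of $V_\alpha$.

For independent uniform $\alpha,\beta\in P$, the set $S_\alpha\cup S_\beta$ is a clique with probability at least $1-2/20-(1-p^{-2})^{K_0}\ge0.85$. So the union of the sets $S_\alpha$ has $h=\nu|P|\ge20\ln N$ vertices and edge density at least $0.8$. By Hoeffding's inequality, $G(N,1/2)$ contains such a set with probability at most $N^h\exp(-0.09h(h-1))=o(1)$. □

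**Theorem 5.** *Assume Hypothesis A or B. For every $t\ge1$ there are a prime $p\ge5$ and an integer $K_0\ge p$ such that, for every fixed $s\ge K_0$, no algorithm distinguishes complete from $K_0$-sound families $\mathcal C$ of width $\ell$ in time $O((|\mathcal C|+\ell)^t)$.*

*Proof.* Under Hypothesis A, choose $q$ so that $192t\log_2(2q^2)/q<\delta/2$. Run the supposed algorithm on every $\mathcal C_G$. By Lemma 6 and (4), this decides whether $\Psi$ has a Boolean zero in time $2^{\delta N/2+O(\sqrt N)}$, a contradiction. Under Hypothesis B, choose $p>1280t/\delta$ and use Lemma 7 and (6). In both cases $p$ and $K_0$ are chosen before $s$. □

## 5 Inapproximability Result

In this section, we turn the weak gap of Theorem 5 into a gap linear in $s$.

Fix $p$, $K_0$ and $\varepsilon\in(0,1)$, and take $j$ and $K$ from Lemma 4. Choose an integer $a$ with
$$(3/4)^a+K2^{-a}\le\varepsilon/4,$$
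and put $C=8p^{2a}/\varepsilon$. None of these constants depends on $s$. Let $s\ge4/\varepsilon$.

**Random Thinning.** Let $\mathcal C$ be a family of words, and put $c_0=s^2(s^D+1)^s$. Let $\kappa$ be the least positive integer for which
$$H=2^{\kappa(pD)^{j+1}}\ge\max\{|\mathcal C|,\,500c_0\}.$$
Then $H=O(|\mathcal C|+1)$.

A *pattern* of a word $c$ is a pair $(\mathbf y,c_{\mathbf y})$ with $\mathbf y\in F^{j+1}$. We allow each pattern that occurs in $\mathcal C$ independently with probability $2^{-\kappa}$. A word *survives* if all its patterns are allowed. A set $J$ of words has $D^{j+1}\sigma_{j+1}(J)$ patterns, so
$$\Pr[\text{all words of }J\text{ survive}]=H^{-\sigma_{j+1}(J)/p^{j+1}}.\tag{7}$$

Fix an ordering of $\mathcal C$. A word of $J$ is *fresh* if, at more than $D/2$ coordinates, its symbol differs from the symbols of all earlier words of $J$. Let $\mathrm{fr}(J)$ be the number of fresh words. Call $J$ *bad* if $1\le|J|\le s$ and
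$$\sigma_{j+1}(J)>3\,\mathrm{fr}(J)\,p^{j+1}.$$
The next two lemmas show that bad sets rarely survive, and that in a sound family heavy sharing of symbols makes a set bad.

**Lemma 8.** *The probability that some bad set survives is at most $c_0H^{-2}$.*

*Proof.* A word that is not fresh agrees with earlier words at $D/2$ or more coordinates. For each coordinate, record an earlier word with which it agrees there, or record that there is none. By Lemma 2, this record and the earlier words determine the word. There are at most $s^D$ records.

So at most $s(s^D+1)^sH^r$ sets of at most $s$ words have exactly $r$ fresh words. By (7), each bad one survives with probability at most $H^{-3r}$. The first word of a set is always fresh, and summing over $1\le r\le s$ proves the lemma. □

**Lemma 9.** *Let $\mathcal C$ be $K_0$-sound, and let $J\subseteq\mathcal C$ with $1\le|J|\le s$. If $J$ is not bad, then some word of $J$ has at least $D/4$ coordinates at which fewer than $K$ words of $J$ carry its symbol.*

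*Proof.* For a coordinate $y$ and a symbol $v$, let $J_{y,v}=\{c\in J:c_y=v\}$. Call $(y,v)$ heavy if $|J_{y,v}|\ge K$, and let $h$ be the number of heavy pairs.

Suppose that the conclusion fails. Then every word carries more than $3D/4$ heavy pairs. So each fresh word carries more than $D/4$ heavy pairs that no earlier word carries, and $h>\mathrm{fr}(J)D/4$. Group the patterns by their first coordinate and symbol, and apply Lemma 4 to each heavy pair:
$$\sigma_{j+1}(J)=\frac1D\sum_{y,v}\sigma_j(J_{y,v})\ge\frac hD\cdot12p^{j+1}>3\,\mathrm{fr}(J)\,p^{j+1}.$$
Thus $J$ is bad, a contradiction. □

**Reduction to Matrix Interdiction.** Let $B$ be the power of two with $\varepsilon s/8<B\le\varepsilon s/4$. For each $\mathbf y\in F^{2a}$, label the distinct tuples $c_{\mathbf y}$, $c\in\mathcal C$, by distinct elements of the field with $H$ elements. The affine maps of this field, truncated to $\log_2B$ bits, form a pairwise independent family of $H^2$ hash functions $g$ with values in $[B]$.

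The matrix $M$ has one column for each surviving word $c$. It has one row for each triple $(\mathbf y,g,i)$ with $i\in[B]$, so $m=D^{2a}H^2B$. The entry is $1$ if $g$ maps the label of $c_{\mathbf y}$ to $i$, and $0$ otherwise.

**Lemma 10.** *If $\mathcal C$ is complete, then with probability at least $1/H$ some $s$ columns of $M$ have value at most $Cm/s$. If $\mathcal C$ is $K_0$-sound and no bad set survives, then every $s$ columns of $M$ have value at least $(1-\varepsilon)m$.*

*Proof.* Suppose that $J=\{c^{e,f}:e\in[s]\}\subseteq\mathcal C$. By (2) and (7), $J$ survives with probability at least $1/H$. By (2) again, for each $\mathbf y$ and $g$ it meets at most $p^{2a}$ of the $B$ rows $(\mathbf y,g,i)$. Hence $val(M|_J)\le p^{2a}m/B\le Cm/s$.

For the second claim, let $J$ be any set of $s$ surviving words. No subset of $J$ is bad. Repeatedly remove a word given by Lemma 9. This lists $J$ so that each word has at least $D/4$ coordinates, called light, at which it agrees with fewer than $K$ later words.

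Draw $\mathbf y\in F^{2a}$ uniformly, and fix $c\in J$. Except with probability $(3/4)^a$, one of the first $a$ coordinates is light for $c$. In that case fewer than $K$ later words agree with $c$ on the first $a$ coordinates. By Lemma 2, each of them agrees with $c$ on the last $a$ coordinates with probability at most $2^{-a}$. So $c_{\mathbf y}$ recurs later in the list with probability at most $\varepsilon/4$. By Markov's inequality, $J$ has at least $s/2$ distinct tuples $c_{\mathbf y}$ for all but a fraction $\varepsilon/2$ of the choices of $\mathbf y$.

Fix such a $\mathbf y$ and some $i\in[B]$. The number of these tuples that a random $g$ maps to $i$ has mean at least $s/(2B)\ge2/\varepsilon$. Its variance is at most its mean. By Chebyshev's inequality, it is zero with probability at most $\varepsilon/2$. Altogether $J$ misses at most $\varepsilon m$ rows. □

**Theorem 6.** *Assume Hypothesis A or B. For every $t\ge1$ and $\varepsilon\in(0,1)$ there is a constant $C$ such that, for every sufficiently large fixed $s$, no algorithm solves $\mathrm{Gap}(s,C,\varepsilon)$ in time $O((mn)^t)$.*

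*Proof.* Take $p$ and $K_0$ from Theorem 5 for the exponent $3t+2$, and define $C$ as above. Suppose that such an algorithm exists for some $s>\max\{K_0,C/(1-\varepsilon)\}$.

Given $\mathcal C$, perform $5H$ independent thinnings. Whenever at least $s$ words survive, build $M$ and run the algorithm on it. Declare $\mathcal C$ complete if some run reports the small optimum.

If $\mathcal C$ is complete, Lemma 10 shows that some trial has $opt_s(M)\le Cm/s$, except with probability $\exp(-5)<0.01$. If $\mathcal C$ is $K_0$-sound, Lemma 8 shows that no bad set survives in any trial, except with probability $5c_0/H\le0.01$. Every matrix then has $opt_s(M)\ge(1-\varepsilon)m$.

Since $mn=O(H^3)$, the total time, including error reduction, is $O((|\mathcal C|+\ell)^{3t+2})$. This contradicts Theorem 5. □

**Corollary 7.** *Assume Hypothesis A or B, and let $h$ be any function. No algorithm with running time $h(n-k)\cdot(mn)^{O(1)}$ approximates matrix interdiction on 0/1 matrices*

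*(a) within a ratio $o(n-k)$, or*

*(b) within an additive error $(1-\varepsilon)m$, for any fixed $\varepsilon\in(0,1)$.*

*Proof.* Let $t$ be the exponent of the running time. For a ratio $\rho(s)=o(s)$, apply Theorem 6 with $\varepsilon=1/2$, and fix a large $s$ with $\rho(s)C/s<1/2$. The value of the returned solution then decides the gap problem, and $h(s)$ is a constant. For (b), apply Theorem 6 with $\varepsilon/2$, and fix a large $s$ with $C/s<\varepsilon/2$. □

Part (a) says that Minimum $s$-Union has no $o(s)$-approximation under either hypothesis. Both parts also apply to bipartite network interdiction. Take one source for each row, one crossing for each column, and a single destination. Join source $i$ to crossing $j$ when $M_{i,j}=1$, and join every crossing to the destination, using directed edges of reliability one. If the sources are equally likely, leaving the crossings $J$ open gives evasion probability $val(M|_J)/m$.

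## 6 Greedy Approximation Algorithm

In this section, we record a simple upper bound which shows that $C$ must grow with $t$ in Theorem 6. For $t=1$ the algorithm is that of [10]. As in that paper, the analysis bounds a maximum by a sum, which requires nonnegative entries.

ALGORITHM BLOCK-GREEDY($M,s,t$)

1. Set $J=\emptyset$.
2. While $|J|<s$, find a set of $\min\{t,s-|J|\}$ columns outside $J$ with the least value, and add it to $J$.
3. Output $J$.

**Theorem 8.** *On nonnegative matrices, Block-Greedy has ratio $\lceil(n-k)/t\rceil$ and uses $m\,n^{t+O(1)}$ operations.*

*Proof.* At each step, an optimal solution has at least $s-|J|$ columns outside $J$. So the chosen block has value at most $opt_s(M)$. There are $\lceil s/t\rceil$ blocks, and the value of their union is at most the sum of their values. Each block is found by exhaustive search. □

## 7 Conclusion

Under Hypothesis A or B, the ratios achievable in polynomial time for nonnegative matrix interdiction, as functions of $n-k$, are now known up to constants. The ratio $\lceil(n-k)/t\rceil$ is achievable for every fixed $t$, and no ratio $o(n-k)$ is.

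Two questions remain. Our constant $C$ grows very quickly with $t$, whereas Theorem 8 forces only linear growth, and we do not know the true rate. We also do not know whether Corollary 7 follows from $\mathrm{FPT}\ne\mathrm{W}[1]$ alone.
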